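\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\allowdisplaybreaks[3]
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tm}{\tilde{m}}
\newcommand{\tn}{\tilde{n}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Ergodic Mutual Information of I.I.D.\ Rayleigh MIMO Channels: Two Curves Cross at Most Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ergodic mutual information
\begin{equation*}
C_{m,n}(t)=\E\!\left[\ln\det\left(\mathbf{I}_{m}+\frac{1}{t}\mathbf{HH}^{\dag}\right)\right]
\end{equation*}
of an $m\times n$ channel with i.i.d.\ Rayleigh fading is known in closed form. The formula does not tell how often one antenna configuration can overtake another as the SNR $1/t$ grows. We prove that, for any two configurations that are neither equal nor transposes of each other and any power offset $\beta>0$, the equation
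\begin{equation*}
C_{m,n}(t)=C_{\tm,\tn}(\beta t)
\end{equation*}
has at most two solutions $t>0$. Two solutions occur for some $\beta$ exactly when one configuration has both a strictly smaller multiplexing gain and a strictly larger wideband slope. For $\beta=1$ there is at most one solution, and the $m\times n$ channel is better at every SNR if and only if $mn\geq\tm\tn$ and $\min(m,n)\geq\min(\tm,\tn)$.
\end{abstract}

\section{Introduction}
Ergodic mutual information is the usual basis for comparing antenna configurations of a Multiple-Input-Multiple-Output (MIMO) link under fast fading. Let $\mathbf{H}$ be an $m\times n$ matrix with independent standard circular complex Gaussian entries, and put
\begin{equation}\label{eq:C}
C_{m,n}(t)=\E\!\left[\ln\det\left(\mathbf{I}_{m}+\frac{1}{t}\mathbf{HH}^{\dag}\right)\right],
\end{equation}
where $1/t>0$ is the Signal-to-Noise Ratio (SNR) per transmit antenna. This is the ergodic capacity when only the receiver knows $\mathbf{H}$~\cite{Telatar}. Since $C_{m,n}=C_{n,m}$, a \emph{configuration} will mean a pair of integers $(m,n)$ with $1\leq m\leq n$.

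Telatar~\cite{Telatar} wrote~(\ref{eq:C}) as the integral of $\ln(1+\lambda/t)$ against the mean eigenvalue density of $\mathbf{HH}^{\dag}$,
\begin{equation}\label{eq:rho}
\varrho(\lambda)=\e^{-\lambda}\lambda^{n-m}\sum_{j=0}^{m-1}\frac{j!\,\big(L_{j}^{(n-m)}(\lambda)\big)^{2}}{(n-m+j)!},
\end{equation}
which has total mass $m$. Here $L_{j}^{(\alpha)}$ is a Laguerre polynomial. Other exact expressions appear in~\cite{ShinLee,Nafkha}, and Wei~\cite{Wei} reduced the integral to
\begin{equation}\label{eq:Wei}
C_{m,n}(t)=A_{m,n}(t)+\e^{t}\,\mathrm{Ei}(-t)B_{m,n}(t),
\end{equation}
where $\mathrm{Ei}$ is the exponential integral and $A_{m,n}$, $B_{m,n}$ are explicit polynomials of degree at most $m+n-2$.

The transcendental factor in~(\ref{eq:Wei}) is the same for all configurations, so the difference of two such curves has the same form. How many positive zeros can it have? Each sign change is an SNR at which the preferred configuration changes. A count based on the degrees in~(\ref{eq:Wei}) grows with the number of antennas. More generally, links with different path losses, or with a total power split among different numbers of antennas, lead to the equation
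\begin{equation}\label{eq:cross}
C_{m,n}(t)=C_{\tm,\tn}(\beta t)
\end{equation}
with a power offset $\beta>0$.

The two ends of the SNR range are well understood. With $\psi_{0}$ the digamma function,
\begin{align}
C_{m,n}(t)&=\frac{mn}{t}+O(t^{-2}), && t\to\infty,\label{eq:low}\\
C_{m,n}(t)&=m\ln\frac{1}{t}+\sum_{j=0}^{m-1}\psi_{0}(n-j)+o(1), && t\to0.\label{eq:high}
\end{align}
The next term in~(\ref{eq:low}) gives the wideband slope $2mn/(m+n)$ of Verd\'u~\cite{Verdu}, while~(\ref{eq:high}) gives the multiplexing gain $m$ and the high-SNR power offset~\cite{Lozano}. Less is known in between. Rajan and Tepedelenlio\u{g}lu~\cite{Rajan} studied the ergodic capacity order, in which one channel dominates another if it is at least as good at every SNR. \c{C}akmak, M\"uller, and Fleury~\cite{Cakmak} showed that the rate lost by deleting receive antennas increases with the SNR, a setting in which one channel is a submatrix of the other. Monotonicity in the dimension of normalized moments of~(\ref{eq:rho}) was recently proved in~\cite{Baslingker,Hutnik}. To our knowledge, the number of solutions of~(\ref{eq:cross}) has not been determined.

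We show here that this number is at most two for distinct configurations of any size, and at most one when $\beta=1$. Section~\ref{sec:main} states the result, which also identifies the pairs that can cross twice. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:con} lists some remaining questions.

\section{Main Result}\label{sec:main}
Take two distinct configurations, labeled so that
\begin{equation}\label{eq:order}
m>\tm,\qquad\text{or}\qquad m=\tm\ \text{ and }\ n>\tn.
\end{equation}
For a rate $R>0$, let $t$ and $\tilde{t}$ be the unique numbers with $C_{m,n}(t)=C_{\tm,\tn}(\tilde{t})=R$, and define the \emph{SNR gap}
\begin{equation}\label{eq:G}
G(R)=\tilde{t}/t.
\end{equation}
It is the SNR that $(m,n)$ needs for the rate $R$, divided by the SNR that $(\tm,\tn)$ needs. Solutions of~(\ref{eq:cross}) correspond one-to-one to solutions of $G(R)=\beta$. By~(\ref{eq:low}) and~(\ref{eq:high}),
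\begin{equation}\label{eq:Gends}
G(0+)=\frac{\tm\tn}{mn},\qquad G(\infty)=0\ \text{ if }m>\tm.
\end{equation}

\begin{proposition}\label{p:1}
Consider i.i.d.\ Rayleigh fading and two configurations satisfying~(\ref{eq:order}).
\begin{itemize}
\item[(i)] If $\frac{1}{m}+\frac{1}{n}\leq\frac{1}{\tm}+\frac{1}{\tn}$, then $G$ is strictly decreasing, and~(\ref{eq:cross}) has at most one solution $t>0$ for every $\beta>0$.
\item[(ii)] If $\frac{1}{m}+\frac{1}{n}>\frac{1}{\tm}+\frac{1}{\tn}$, then $G(0+)>1$, and $G$ increases strictly to a maximum $G^{*}$ and then decreases strictly to zero. Equation~(\ref{eq:cross}) has exactly two solutions if $G(0+)<\beta<G^{*}$, exactly one if $\beta\leq G(0+)$ or $\beta=G^{*}$, and none if $\beta>G^{*}$.
\end{itemize}
\end{proposition}

The choice $\beta=1$ determines the ergodic capacity order among all the curves~(\ref{eq:Wei}).

\begin{corollary}\label{c:1}
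For any two distinct configurations under i.i.d.\ Rayleigh fading, $C_{m,n}(t)>C_{\tm,\tn}(t)$ holds for all $t>0$ if and only if
\begin{equation}\label{eq:dom}
m\geq\tm\qquad\text{and}\qquad mn\geq\tm\tn.
\end{equation}
If $m>\tm$ and $mn<\tm\tn$, the two curves meet exactly once.
\end{corollary}

Indeed, (\ref{eq:dom}) is necessary by~(\ref{eq:low}) and~(\ref{eq:high}). Conversely, it implies~(\ref{eq:order}) and $G(0+)\leq1$, so case (i) applies and $G<1$. If $m>\tm$ and $mn<\tm\tn$, then $G$ starts above one and ends at zero, and in both cases it takes the value one exactly once.

Thus, at equal SNR per transmit antenna, a configuration that wins at both ends of the SNR range wins everywhere. Table~\ref{t:eg} illustrates the possibilities.

\begin{table}[!t]
\caption{Number of Solutions of~(\ref{eq:cross}): Some Examples}\label{t:eg}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ccccc}
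\toprule
$(m,n)$ & $(\tm,\tn)$ & Case & At $\beta=1$ & Maximum over $\beta$\\
\midrule
$(2,2)$ & $(1,4)$ & (i) & 0 & 1\\
$(2,2)$ & $(1,5)$ & (i) & 1 & 1\\
$(4,4)$ & $(2,6)$ & (i) & 0 & 1\\
$(3,3)$ & $(2,6)$ & (i) & 1 & 1\\
$(3,3)$ & $(2,7)$ & (ii) & 1 & 2\\
$(8,8)$ & $(7,32)$ & (ii) & 1 & 2\\
\bottomrule
\end{tabular}
\end{table}

At equal \emph{total} power, winning at both ends is not enough. Compare an $8\times8$ link with a link that has $7$ receive and $32$ transmit antennas, so that $\beta=4>G(0+)=7/2$. Jensen's inequality and the Cauchy--Binet formula give
\begin{equation*}
C_{8,8}(1)\leq\ln\sum_{j=0}^{8}\binom{8}{j}^{2}j!=\ln1441729.
\end{equation*}
Convexity of $\ln(1+\e^{x})$, used as in~\cite{Oyman}, and $\psi_{0}(j)>\ln(j-1)$ give
\begin{align*}
C_{7,32}(4)&\geq7\ln\bigg(1+\frac{1}{4}\exp\Big(\frac{1}{7}\sum_{j=26}^{32}\psi_{0}(j)\Big)\bigg)\\
&>7\ln(1+27/4)>\ln1679000.
\end{align*}
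Hence $G^{*}>4$. The $8\times8$ link is better at low and at high SNR, and worse on exactly one interval in between.

No bound on the number of crossings holds for arbitrary i.i.d.\ fading. For this paragraph only, let the squared modulus of each entry be $M^{2j}$ with probability $M^{-j}$ for $j=1,\dots,J$, and zero otherwise. The elementary bounds
\begin{equation*}
0\leq\ln\frac{(1+x)(1+y)}{1+x+y}\leq\ln(1+x)\ln(1+y),\quad x,y\geq0,
\end{equation*}
give $0\leq2C_{1,1}-C_{1,2}\leq C_{1,1}^{2}$. At $t=M^{2j}/c$, as $M\to\infty$, we then have $M^{j}C_{1,1}(t)\to\ln(1+c)$ and $M^{j}C_{1,2}(3t)\to2\ln(1+c/3)$. The first limit is larger at $c=1$ and smaller at $c=6$. For large $M$ the two curves therefore cross at least $2J-1$ times.

\section{Proof of the Main Result}\label{sec:proof}
We work with the slope of~(\ref{eq:C}) against the logarithm of the SNR. The first of three steps finds a second-order differential equation for this slope. The second compares the slopes of two configurations, chiefly by a maximum principle. The third integrates the comparison.\footnote{Counting crossings at the level of the derivative of mutual information is a familiar idea from the single-crossing property of the minimum mean-square error~\cite{Guo}. That property compares input distributions on a fixed channel.} The three lemmas used along the way are proved in the Appendix.

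For the first step, let primes denote derivatives in $t$, and put $\theta=-t\,\mathrm{d}/\mathrm{d}t$. Define
\begin{equation}\label{eq:q}
q=\theta C_{m,n}=\int_{0}^{\infty}\frac{\lambda\varrho(\lambda)}{t+\lambda}\dd\lambda,\quad z=-q',\quad g=\theta q=tz.
\end{equation}
The function $q$ is real analytic, satisfies $q'<0<q''$, and decreases from $m$ to $0$. We abbreviate
\begin{equation*}
p=mn,\qquad\sigma=m+n,\qquad T=t+\sigma.
\end{equation*}
A tilde marks the corresponding quantity for $(\tm,\tn)$. When dimensions are shown as subscripts, they may appear in either order.

In the large-system approximation, $q$ solves the Mar\v{c}enko--Pastur equation $tq=(m-q)(n-q)$~\cite{Tulino}, and equating two slopes gives a quadratic equation. This suggests the number two, but an approximation cannot control the zeros of a difference of two nearby curves. We need an exact replacement.

Let $X_{m}$ and $Y_{n}$ be independent gamma variables of unit scale and shapes $m$ and $n$, and define
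\begin{align}
P_{m,n}(t)&=\sum_{j\geq0}\binom{m}{j}\binom{n}{j}\frac{j!}{t^{j}}, && m,n\geq0,\label{eq:P}\\
Q_{m,n}(t)&=\E\big[\e^{-X_{m}Y_{n}/t}\big], && m,n\geq1.\label{eq:Q}
\end{align}
Both are positive and symmetric in $m$ and $n$, and $Q_{m,n}(t)=\E[(1+Y_{n}/t)^{-m}]$. For $m,n\geq1$, differentiation gives
\begin{align}
\theta P_{m,n}&=\frac{mn}{t}P_{m-1,n-1}=m(P_{m,n}-P_{m-1,n}),\label{eq:cP}\\
-\theta Q_{m,n}&=\frac{mn}{t}Q_{m+1,n+1}=m(Q_{m,n}-Q_{m+1,n}).\label{eq:cQ}
\end{align}
Consequently, the logarithmic derivatives
\begin{equation}\label{eq:k}
k_{m,n}=\frac{\theta P_{m,n}}{P_{m,n}},\qquad\kappa_{m,n}=-\frac{\theta Q_{m,n}}{Q_{m,n}}
\end{equation}
lie strictly between $0$ and $\min(m,n)$. Each of them has the form
\begin{equation}\label{eq:St}
\int_{0}^{\infty}\frac{x}{t+x}\dd\chi(x)
\end{equation}
for a finite nonzero positive measure $\chi$ on $(0,\infty)$. For $k_{m,n}$ with $m\leq n$, this follows from
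\begin{equation}\label{eq:PL}
P_{m,n}(t)=\frac{m!}{t^{m}}L_{m}^{(n-m)}(-t)=\prod_{j=1}^{m}\Big(1+\frac{x_{j}}{t}\Big),
\end{equation}
where the $x_{j}>0$ are the zeros of the Laguerre polynomial. For $\kappa_{m,n}$, we use Bondesson's theorem that a product of independent gamma variables is a generalized gamma convolution~\cite[Ch.~5]{Bondesson}. It says that $-\ln Q_{m,n}(t)=c/t+\int\ln(1+x/t)\dd\chi(x)$ for some $c\geq0$ and some positive measure $\chi$. Since $\kappa_{m,n}$ is bounded and positive, $c=0$ and $\chi$ is finite and nonzero. In particular, $\theta k_{m,n}>0$ and $\theta\kappa_{m,n}>0$. If $mn=0$, then $P_{m,n}=1$ and $k_{m,n}=0$.

\begin{lemma}\label{l:1}
For every configuration,
\begin{equation}\label{eq:prod}
g_{m,n}=\frac{mn}{t}P_{m-1,n-1}Q_{m+1,n+1}.
\end{equation}
The functions
\begin{equation}\label{eq:ab}
a=T-1-k_{m-1,n-1},\qquad b=T+1-\kappa_{m+1,n+1}
\end{equation}
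satisfy the Riccati equations
\begin{equation}\label{eq:Ric}
ta'=Ta-a^{2}-p,\qquad tb'=b^{2}-Tb+p,
\end{equation}
and they determine $q$ through
\begin{equation}\label{eq:qab}
z=\frac{p}{ab-p},\qquad\frac{q}{z}=a+b-T,\qquad\frac{tq''}{z}=b-a.
\end{equation}
Moreover,
\begin{equation}\label{eq:MP}
tq\geq(m-q)(n-q).
\end{equation}
\end{lemma}

Formula~(\ref{eq:prod}) is the Rayleigh counterpart of a factorization found for the Jacobi channel in~\cite[Proposition~1]{Nafkha}. Eliminating $a$ and $b$ from~(\ref{eq:qab}) gives the equation we need,\footnote{Related equations are known: a third-order linear equation for the mean resolvent~\cite{Rahman}, and a Painlev\'e~V equation for the moment generating function of the mutual information~\cite{Chen}. The useful feature of~(\ref{eq:ODE}) is that its right side increases with $q$ when $t$ and $z$ are fixed.}
\begin{equation}\label{eq:ODE}
\left(\frac{tq''}{z}\right)^{2}=\left(t+\sigma+\frac{q}{z}\right)^{2}-4p\left(1+\frac{1}{z}\right).
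\end{equation}
We name the positive quantities appearing in it:
\begin{equation}\label{eq:names}
\omega=\frac{tq''}{z},\quad s=\frac{q}{z},\quad\eta=T+s,\quad f=1+\frac{1}{z}.
\end{equation}
Then~(\ref{eq:ODE}) reads $\omega^{2}=\eta^{2}-4pf$. From the definitions, $\eta'=\omega s/t>0$ and $f'=\omega/(tz)$. We may therefore use $\eta$ as the independent variable. With a dot denoting $\mathrm{d}/\mathrm{d}\eta$,
\begin{equation}\label{eq:fdot}
\dot{f}=\frac{1}{q},\qquad\ddot{f}=\frac{1}{qs\eta'}>0,\qquad\eta\dot{f}-f=\frac{T-q}{q}>0.
\end{equation}

For the second step, assume~(\ref{eq:order}). Given a level $0<\ell<\tm$, define $\tau$ and $\tilde{\tau}$ by $q(\tau)=\tilde{q}(\tilde{\tau})=\ell$, and put $\gamma(\ell)=\tilde{\tau}/\tau$. This analogue of~(\ref{eq:G}) is real analytic, and
\begin{equation}\label{eq:gam}
\frac{\mathrm{d}\ln\gamma}{\mathrm{d}\ell}=\frac{1}{g(\tau)}-\frac{1}{\tilde{g}(\tilde{\tau})}.
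\end{equation}
We will show that $\gamma$ is strictly decreasing in case (i), and first strictly increasing and then strictly decreasing in case (ii). The following lemma is obtained by changing the antenna numbers gradually.

\begin{lemma}\label{l:2}
Assume~(\ref{eq:order}) and $q(\tau)=\tilde{q}(\tilde{\tau})$. Then $g(\tau)>\tilde{g}(\tilde{\tau})$ in each of the following situations:
\begin{itemize}
\item[(a)] $\tn\leq n$;
\item[(b)] $\tn>n$ and $\tilde{\tau}\leq\tau$;
\item[(c)] $\tm=1<m$.
\end{itemize}
\end{lemma}

If $\tn\leq n$ or $\tm=1<m$, we are in case (i), and $\gamma$ is strictly decreasing by~(\ref{eq:gam}) and parts (a) and (c). It remains to treat
\begin{equation}\label{eq:nest}
2\leq\tm<m\leq n<\tn.
\end{equation}
Here $\gamma(\ell)\to0$ as $\ell\to\tm$, because $\tilde{\tau}\to0$ while $\tau$ has a positive limit. All levels under consideration lie below $m-1$, where the next estimates hold.

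\begin{lemma}\label{l:3}
Let $3\leq m\leq n$. At every $t$ with $q(t)<m-1$,
\begin{align}
2s(T-q)\eta'&>\eta^{2}-2p,\label{eq:est1}\\
\eta-2p/q&>-4/7.\label{eq:est2}
\end{align}
\end{lemma}

We claim that $\gamma$ has no local minimum. Suppose that it has one at $\ell_{2}$. The minimum is strict, since $\gamma$ is analytic and not constant. By~(\ref{eq:gam}) and Lemma~\ref{l:2}(b), $\gamma(\ell_{2})>1$. We can thus choose $\beta>1$ and levels $0<\ell_{1}<\ell_{2}<\ell_{3}<\ell_{4}<\tm$ at which $\beta-\gamma$ has the signs $-,+,-,+$. The difference
\begin{equation}\label{eq:d}
d(t)=q(t)-\hat{q}(t),\qquad\hat{q}(t)=\tilde{q}(\beta t),
\end{equation}
has the sign of $\beta-\gamma(q(t))$ when $q(t)<\tm$, and tends to zero as $t\to\infty$. So on the interval where $q<\tm$, it has a positive local maximum lying between two negative local minima.

At a critical point of $d$ we have $\hat{q}'=-z$, and~(\ref{eq:ODE}) for the second configuration becomes
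\begin{equation}\label{eq:ODE2}
\left(\frac{t\hat{q}''}{z}\right)^{2}=\left(\beta t+\tilde{\sigma}+\frac{\beta\hat{q}}{z}\right)^{2}-4\tilde{p}\left(1+\frac{\beta}{z}\right).
\end{equation}
Compare this with the function
\begin{equation}\label{eq:N}
N=\left(\beta t+\tilde{\sigma}+\frac{\beta q}{z}\right)^{2}-4\tilde{p}\left(1+\frac{\beta}{z}\right)-\omega^{2}.
\end{equation}
At a positive local maximum of $d$ we have $q>\hat{q}$ and $0<q''\leq\hat{q}''$, so $N>0$. At a negative local minimum we have $q<\hat{q}$ and $q''\geq\hat{q}''>0$, so $N<0$. Therefore $N$ takes the signs $-,+,-$, in this order, on the interval where $q<m-1$.

To rule this out, put $r=\tilde{p}/p$ and $\delta=\tilde{\sigma}-\beta\sigma$. Substituting~(\ref{eq:names}) and $\omega^{2}=\eta^{2}-4pf$ into~(\ref{eq:N}) gives
\begin{equation}\label{eq:N2}
N=(\beta^{2}-1)(\eta^{2}+2p)+2\beta\delta\eta-4p(\beta r-1)f+K,
\end{equation}
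with the constant
\begin{align}
K&=\delta^{2}+2p(\beta-1)(2r-\beta-1)\label{eq:K1}\\
&=\delta^{2}+2p(r-1)^{2}-2p(\beta-r)^{2}.\label{eq:K2}
\end{align}

Suppose first that $K\geq0$. By~(\ref{eq:fdot}), $f/\eta$ increases strictly with $\eta$. For any smooth $F$,
\begin{align*}
\frac{\mathrm{d}^{2}(F/\eta)}{\mathrm{d}(f/\eta)^{2}}&=\frac{\eta^{3}\,\mathcal{W}F}{(\eta\dot{f}-f)^{3}},\\
\mathcal{W}F&:=(\eta\dot{f}-f)\ddot{F}-\ddot{f}\,(\eta\dot{F}-F).
\end{align*}
We have $\mathcal{W}\eta=\mathcal{W}f=0$ and $\mathcal{W}1=\ddot{f}>0$, while~(\ref{eq:fdot}) and~(\ref{eq:est1}) give
\begin{equation*}
\mathcal{W}(\eta^{2}+2p)=\frac{2(T-q)}{q}-\frac{\eta^{2}-2p}{qs\eta'}>0.
\end{equation*}
By~(\ref{eq:N2}), $N/\eta$ is then a convex function of $f/\eta$. This excludes the signs $-,+,-$.

Suppose next that $K<0$. Then~(\ref{eq:K1}) gives $\beta-r>(\beta-1)/2>0$, and hence $\beta^{2}-1<4\beta(\beta-r)$. Also, (\ref{eq:K2}) gives $|\delta|<\sqrt{2p}\,(\beta-r)$. Differentiating~(\ref{eq:N2}) and using~(\ref{eq:est2}), we find
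\begin{align*}
\frac{\dot{N}}{2}&=\beta(\beta-r)\frac{2p}{q}+\beta\delta+(\beta^{2}-1)\Big(\eta-\frac{2p}{q}\Big)\\
&>\beta(\beta-r)\Big(\frac{2p}{q}-\sqrt{2p}-\frac{16}{7}\Big).
\end{align*}
The last factor is positive, because $2p/q>2mn/(m-1)>2n+2$, $\sqrt{2p}\leq\sqrt{2}\,n$, and $n\geq3$. So $N$ is monotone, which again excludes $-,+,-$. The claim follows.

Since $\gamma$ is positive, has no local minimum, and tends to zero at $\tm$, it is either strictly decreasing, or strictly increasing and then strictly decreasing. Its behavior near $\ell=0$ decides which. The first three moments of $\varrho$ are $p$, $p\sigma$, and $p(\sigma^{2}+p+1)$~\cite{HT}. Expanding~(\ref{eq:q}) gives $p/q=t+\sigma-(p+1)/t+O(t^{-2})$, and inverting this gives
\begin{equation}\label{eq:gexp}
\gamma(\ell)=\frac{\tilde{p}}{p}\cdot\frac{1-(\tilde{\sigma}/\tilde{p})\ell+(\tilde{p}^{-1}+\tilde{p}^{-2})\ell^{2}}{1-(\sigma/p)\ell+(p^{-1}+p^{-2})\ell^{2}}+O(\ell^{3}).
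\end{equation}
Note that $\sigma/p=1/m+1/n$. Thus $\gamma$ initially increases if $\sigma/p>\tilde{\sigma}/\tilde{p}$, and initially decreases if $\sigma/p<\tilde{\sigma}/\tilde{p}$. Whenever $\sigma/p\geq\tilde{\sigma}/\tilde{p}$, we also have
\begin{equation}\label{eq:pp}
0<\Big(\frac{1}{\tm}-\frac{1}{m}\Big)\Big(\frac{1}{\tm}-\frac{1}{n}\Big)\leq\frac{1}{p}-\frac{1}{\tilde{p}}.
\end{equation}
If $\sigma/p=\tilde{\sigma}/\tilde{p}$, the linear term of~(\ref{eq:gexp}) vanishes and~(\ref{eq:pp}) makes the quadratic term negative, so $\gamma$ decreases. This establishes the asserted shape of $\gamma$ in all cases. Inequality~(\ref{eq:pp}) also shows that $G(0+)=\tilde{p}/p>1$ in case (ii).

For the third step, let $\beta>0$ be arbitrary and define $d$ by~(\ref{eq:d}). Note that $d(t)>0$ wherever $q(t)\geq\tm$. By the second step, $d$ has at most two zeros. As $t$ decreases, $d$ cannot take the signs $-,+,-$ in this order, and in case (i) it cannot take the signs $+,-$. Now
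\begin{equation*}
\Delta(t)=C_{m,n}(t)-C_{\tm,\tn}(\beta t)
\end{equation*}
satisfies $\theta\Delta=d$ and $\Delta(\infty)=0$. By the mean value theorem, $\Delta$ also has at most two zeros and avoids the same sign sequences. The sign of $\Delta(t)$ is that of $\beta-G(C_{m,n}(t))$.

As $\beta$ is arbitrary, $G$ is constant on no interval, and there are no rates $R_{1}<R_{2}<R_{3}$ with $G(R_{2})<\min(G(R_{1}),G(R_{3}))$. In case (i), $G$ is moreover nonincreasing, and hence strictly decreasing. In case (ii), take $\beta=\gamma(0+)=G(0+)$. Then $d$, and therefore $\Delta$, is negative for large $t$, so $G(R)>G(0+)$ for small $R$. Since $G(\infty)=0$, the function $G$ rises strictly to a maximum and then falls strictly. The solution counts in Proposition~\ref{p:1} follow from these two shapes. \hfill$\square$

\section{Conclusion and Future Work}\label{sec:con}
The closed form of the ergodic mutual information under i.i.d.\ Rayleigh fading becomes more complicated as antennas are added, but the comparison between two configurations stays simple. Their SNR gap has at most one turning point, and the multiplexing gains and wideband slopes decide whether it has one. Two distinct curves therefore meet at most twice, and at most once at equal SNR per transmit antenna.

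Several questions remain. We have counted the crossings without locating them, and sharp explicit bounds on $G^{*}$ would tell which power offsets give two. Links with unequal bandwidths introduce a constant factor on one side of~(\ref{eq:cross}), a case that Proposition~\ref{p:1} does not cover. Finally, the example in Section~\ref{sec:main} shows that the fading law matters. The Jacobi channel is a natural next case, since an analogue of~(\ref{eq:prod}) is available there~\cite{Nafkha}.

\appendix
\section*{Proof of Lemma~\ref{l:1}}
Let $\alpha=n-m\geq0$. We use the identity~\cite[Sec.~6]{HT}
\begin{equation*}
\frac{\mathrm{d}}{\mathrm{d}\lambda}\big(\lambda\varrho(\lambda)\big)=\frac{m!}{(n-1)!}\lambda^{\alpha}\e^{-\lambda}L_{m-1}^{(\alpha)}(\lambda)L_{m}^{(\alpha)}(\lambda).
\end{equation*}
Integrate $z=\int\lambda\varrho(\lambda)(t+\lambda)^{-2}\dd\lambda$ by parts. Orthogonality lets us replace $L_{m-1}^{(\alpha)}(\lambda)$ by $L_{m-1}^{(\alpha)}(-t)$, since their difference divided by $t+\lambda$ is a polynomial of degree less than $m$. By Rodrigues' formula, $m!\lambda^{\alpha}\e^{-\lambda}L_{m}^{(\alpha)}(\lambda)$ is the $m$-th derivative of $\lambda^{n}\e^{-\lambda}$. After $m$ more integrations by parts, with no boundary terms because $n\geq m$,
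\begin{equation*}
z=\frac{m!}{(n-1)!}L_{m-1}^{(\alpha)}(-t)\int_{0}^{\infty}\frac{\lambda^{n}\e^{-\lambda}}{(t+\lambda)^{m+1}}\dd\lambda.
\end{equation*}
The integral is $n!\,t^{-m-1}Q_{m+1,n+1}$, so~(\ref{eq:PL}) gives~(\ref{eq:prod}).

Write $k=k_{m,n}$ and $\kappa=\kappa_{m,n}$. By~(\ref{eq:cP}), (\ref{eq:cQ}), and symmetry,
\begin{align*}
t\,\theta P_{m,n}&=(m-\theta)(n-\theta)P_{m,n},\\
-t\,\theta Q_{m,n}&=(m+\theta)(n+\theta)Q_{m,n}.
\end{align*}
In terms of the logarithmic derivatives, these read
\begin{equation}\label{eq:Rk}
\frac{\theta k}{k}=T-k-\frac{p}{k},\qquad\frac{\theta\kappa}{\kappa}=\frac{p}{\kappa}+\kappa-T.
\end{equation}
The first equalities in~(\ref{eq:cP}) and~(\ref{eq:cQ}) also give
\begin{equation*}
\frac{\theta k}{k}=1+k_{m-1,n-1}-k,\qquad\frac{\theta\kappa}{\kappa}=1-\kappa_{m+1,n+1}+\kappa.
\end{equation*}
Hence $p/k=a$ and $p/\kappa=b$, and~(\ref{eq:Rk}) becomes~(\ref{eq:Ric}).

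By~(\ref{eq:prod}),
\begin{equation*}
\frac{tq''}{z}=\frac{\theta z}{z}=2+k_{m-1,n-1}-\kappa_{m+1,n+1}=b-a,
\end{equation*}
and by~(\ref{eq:Ric}),
\begin{align}
t(ab)'&=(b-a)(ab-p),\label{eq:abd}\\
t(a+b)'&=(b-a)(a+b-T).\label{eq:apbd}
\end{align}
It follows that $z(ab-p)$ is constant and that $z(a+b-T)$ has derivative $-z$. As $t\to\infty$, we have $z\sim p/t^{2}$, $a\sim b\sim t$, and $q\to0$. This fixes both constants of integration and proves~(\ref{eq:qab}).

Finally, dividing~(\ref{eq:abd}) by~(\ref{eq:apbd}) gives $p/q=(a'b+ab')/(a'+b')$. Since $a',b'\geq1$ by~(\ref{eq:St}) and~(\ref{eq:ab}), the number $p/q$ lies between $a$ and $b$. Using~(\ref{eq:qab}),
\begin{equation*}
0\geq\Big(\frac{p}{q}-a\Big)\Big(\frac{p}{q}-b\Big)=\frac{p}{q^{2}}\big(p-Tq+q^{2}\big),
\end{equation*}
which is~(\ref{eq:MP}). \hfill$\square$

\section*{Proof of Lemma~\ref{l:2}}
Let $\ell$ be the common level. For integers $i,j\geq1$, in either order, put $D_{i,j}=(i/t)P_{i-1,j}Q_{i+1,j+1}>0$. By~(\ref{eq:cP}), (\ref{eq:cQ}), and~(\ref{eq:prod}),
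\begin{equation}\label{eq:gD}
\frac{g_{i,j}}{D_{i,j}}=j-k_{i-1,j},\qquad\frac{g_{i,j+1}}{D_{i,j}}=j+1-\kappa_{i+1,j+1}.
\end{equation}
The second ratio minus the first equals $\theta D_{i,j}/D_{i,j}$. Integrating from $t=\infty$ gives
\begin{equation}\label{eq:D}
q_{i,j+1}-q_{i,j}=D_{i,j}.
\end{equation}

Extend $q_{i,j}(t)$ to real indices $\mu,\nu\geq1$ as follows. Cut each square $[i,i+1]\times[j,j+1]$ along the diagonal from $(i+1,j)$ to $(i,j+1)$, and interpolate affinely on both triangles. By~(\ref{eq:D}) and symmetry, $q_{\mu,\nu}(t)$ increases strictly in $\mu$ and in $\nu$. The function $g_{\mu,\nu}=\theta q_{\mu,\nu}>0$ is the same interpolation of $g_{i,j}$.

\emph{Part (a).} Fix an integer $i$ and increase $\nu$, adjusting $t$ so that $q_{i,\nu}(t)=\ell$. A level that is attained for one $\nu$ is attained for all larger $\nu$. For $\nu=j+\xi$ with $0<\xi<1$, implicit differentiation gives
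\begin{equation*}
\frac{\mathrm{d}g_{i,\nu}}{\mathrm{d}\nu}=\theta D_{i,j}-\frac{D_{i,j}}{g_{i,\nu}}\,\theta g_{i,\nu}=g_{i,\nu}\,\theta\Big(\frac{D_{i,j}}{g_{i,\nu}}\Big).
\end{equation*}
By~(\ref{eq:gD}),
\begin{equation*}
\theta\Big(\frac{g_{i,\nu}}{D_{i,j}}\Big)=-(1-\xi)\,\theta k_{i-1,j}-\xi\,\theta\kappa_{i+1,j+1}<0.
\end{equation*}
Thus, at a fixed level, $g_{i,\nu}$ increases strictly with $\nu$. By symmetry, the same holds with the indices exchanged. Moving from $(\tm,\tn)$ to $(\tm,n)$ and then to $(m,n)$ proves (a).

\emph{Part (b).} Here $\tm<m\leq n<\tn$, and $q_{\tm,\tn}(\tau)\leq\ell$ because $\tilde{\tau}\leq\tau$. By~(\ref{eq:MP}), $q_{\tm,\nu}(\tau)\to\tm>\ell$ as $\nu\to\infty$. So $q_{\tm,\nu_{0}}(\tau)=\ell$ for some real $\nu_{0}\geq\tn$, and the proof of (a) gives $\tilde{g}(\tilde{\tau})\leq g_{\tm,\nu_{0}}(\tau)$.

Now keep $t=\tau$ fixed. For $\tm\leq\mu\leq m$, the equation $q_{\mu,\nu}(\tau)=\ell$ defines a polygonal path from $(\tm,\nu_{0})$ to $(m,n)$ with $\nu\geq n$. Each of its segments lies in a triangle of a square with $i<j$. On that triangle, let $U=\partial_{\mu}q_{\mu,\nu}$ and $V=\partial_{\nu}q_{\mu,\nu}$, which are positive functions of $t$ alone. Along the segment,
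\begin{equation*}
\frac{\mathrm{d}g_{\mu,\nu}}{\mathrm{d}\mu}=\theta U-\frac{U}{V}\,\theta V=V\,\theta\Big(\frac{U}{V}\Big).
\end{equation*}
By~(\ref{eq:D}), (\ref{eq:cP}), and~(\ref{eq:cQ}), the ratio $U/V$ equals
\begin{equation*}
\frac{j-k_{i,j}}{i-k_{i,j}}\qquad\text{or}\qquad\frac{j+1-\kappa_{i+1,j+1}}{i+1-\kappa_{i+1,j+1}},
\end{equation*}
according as the triangle contains $(i,j)$ or $(i+1,j+1)$. Since $i<j$, we have $\theta(U/V)>0$ in both cases. Hence $g_{\tm,\nu_{0}}(\tau)<g(\tau)$, which proves (b).

\emph{Part (c).} The second channel has a single eigenvalue $\lambda$. With $Y=\lambda/(\tilde{\tau}+\lambda)$, we have $\E[Y]=\ell$ and $\tilde{g}(\tilde{\tau})=\E[Y(1-Y)]\leq\ell(1-\ell)$. For the first channel, the Cauchy--Schwarz inequality in~(\ref{eq:q}) gives $q^{2}\leq pz$. Together with~(\ref{eq:MP}) and $n\geq m\geq2$, this yields
\begin{equation*}
g(\tau)\geq\frac{\tau\ell^{2}}{p}\geq\ell\Big(1-\frac{\ell}{m}\Big)\Big(1-\frac{\ell}{n}\Big)>\ell(1-\ell),
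\end{equation*}
as required. \hfill$\square$

\section*{Proof of Lemma~\ref{l:3}}
By~(\ref{eq:qab}), $\eta=a+b$ and $\omega=b-a>0$. Put $u=2a-T$ and $w=2b-T$, so that $u+w=2s$. The representation~(\ref{eq:St}), together with $k_{m-1,n-1}(0+)=m-1$ from~(\ref{eq:PL}), shows that
\begin{equation*}
a(0+)=n,\quad a'\geq1,\quad a''\leq0,\quad tb''\geq2-2b'.
\end{equation*}
In particular, $b>a\geq n+t$ and $w>u>0$. Differentiating~(\ref{eq:Ric}) gives $(u+1)a'=a-ta''$ and $(w-1)b'=b+tb''$. Therefore
\begin{equation}\label{eq:der}
a'\geq\frac{a}{u+1},\qquad b'\geq\frac{b+2}{w+1}.
\end{equation}

We first bound $s$ from below. The assumption $q<m-1$ and~(\ref{eq:MP}) give $t>1/(m-1)$. Equations~(\ref{eq:Ric}) can be written as
\begin{equation*}
u^{2}=T^{2}-4p-4ta',\qquad w^{2}=T^{2}-4p+4tb',
\end{equation*}
where $T^{2}-4p\geq2\sigma t\geq4mt$. Concavity gives $ta'\leq a-n\leq(u+t)/2$, so $u^{2}+2u\geq(4m-2)t>4$, and $u>1.23$. From~(\ref{eq:der}) and $tb>tn>1$ we get $w^{2}>4+4/(w+1)$, and so $w>2.27$. Hence
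\begin{equation}\label{eq:s}
s>7/4.
\end{equation}

Next, put $v=\omega/2$ and $h=t\omega'/2$. Let $\langle\cdot\rangle$ denote the average under the probability density proportional to $\lambda\varrho(\lambda)/(t+\lambda)^{2}$, and let $Z=t/(t+\lambda)\in(0,1)$. Then $\omega=-tz'/z=2\langle Z\rangle$ and $t^{2}z''/z=6\langle Z^{2}\rangle$, so
\begin{equation*}
v=\langle Z\rangle,\qquad h=v+2v^{2}-3\langle Z^{2}\rangle.
\end{equation*}
Since $v^{2}\leq\langle Z^{2}\rangle\leq v$, we have $-2v(1-v)\leq h\leq v(1-v)$. With $\varepsilon=h-v^{2}$, it follows that
\begin{equation}\label{eq:h}
-\frac{1}{2}\leq h\leq\frac{1}{4},\qquad-1\leq\varepsilon\leq\frac{1}{8}.
\end{equation}
Differentiating $\omega^{2}=\eta^{2}-4pf$ in $\eta$ and using $\eta'=\omega s/t$ gives $\eta-2p/q=\omega\dot{\omega}=2h/s$. Now~(\ref{eq:s}) and~(\ref{eq:h}) prove~(\ref{eq:est2}).

For~(\ref{eq:est1}), put $y=\eta/2$ and $x=T-y$. Then $y>3$ and $s=y-x$, and $x>0$ by~(\ref{eq:ab}). Subtracting the two equations~(\ref{eq:Ric}), with $a=y-v$ and $b=y+v$, gives
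\begin{equation}\label{eq:pxy}
p=xy+\varepsilon,\qquad ab-p=ys-h.
\end{equation}
Since $q=ps/(ab-p)$, we obtain from~(\ref{eq:h})
\begin{equation*}
q-x=\frac{\varepsilon s+xh}{ys-h}\leq\frac{s/8+x/4}{ys-1/4}\leq\frac{1}{4s},
\end{equation*}
where the last inequality is equivalent to $s^{2}\geq1/2$. Thus $s(T-q)\geq ys-1/4$. As $\eta^{2}-2p=4ys+2p-4\varepsilon>0$,
\begin{equation}\label{eq:up}
\frac{\eta^{2}-2p}{2s(T-q)}\leq2+\frac{p-2\varepsilon+1/2}{ys-1/4}.
\end{equation}

On the other hand, (\ref{eq:der}) and the Cauchy--Schwarz inequality give
\begin{equation*}
\eta'\geq1+\frac{T-1}{2(u+1)}+\frac{T+3}{2(w+1)}\geq1+\frac{\Lambda}{s+1},
\end{equation*}
where $\Lambda=(\sqrt{T-1}+\sqrt{T+3})^{2}/4>1$. This number satisfies $\Lambda+1/\Lambda=T+1$. Hence $\Lambda>T>y$, and in turn $\Lambda>T+1-1/y$. Using $T-s=2x$ and~(\ref{eq:pxy}),
\begin{equation}\label{eq:lo}
\eta'>2+\frac{2x-1/y}{s+1}=2+\frac{2(p-\varepsilon-1/2)}{y(s+1)}.
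\end{equation}
Finally, $s>7/4$, $y>3$, $p\geq9$, and $\varepsilon\geq-1$ imply
\begin{equation*}
\frac{2s-\frac{1}{2y}}{s+1}>\frac{40}{33}>\frac{23}{19}\geq\frac{p+\frac{5}{2}}{p+\frac{1}{2}}\geq\frac{p-2\varepsilon+\frac{1}{2}}{p-\varepsilon-\frac{1}{2}}.
\end{equation*}
This says that the right side of~(\ref{eq:lo}) exceeds that of~(\ref{eq:up}), which proves~(\ref{eq:est1}). \hfill$\square$

\end{document}
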